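\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Time-uniform fluid limits in semi-Markov environment]
{Time-uniform fluid limits for large closed queueing networks in
a finite semi-Markov environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60K25, 60K37, 60F17}
\keywords{Closed queueing network; Random environment; Bottleneck;
Fluid limit; Rate of convergence}

\begin{abstract}
The paper deals with a closed network in which $N$ units circulate
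between an infinite-server station and $k$ client stations with
autonomous service. The rates out of the server station depend on
a finite irreducible semi-Markov environment whose sojourn times
have unbounded support and finite variance. The fluid limit of
this network is known on bounded time intervals. We give a
necessary and sufficient condition for the mean error of the fluid
approximation to vanish uniformly in time and in the initial
state. Under a variance condition on the service processes, we
find the exact order of the largest mean error in every Markov
environment of this class. It is $N^{-1/2}$, $(\log N/N)^{1/2}$,
$(N\log^mN)^{-1/(2+\alpha)}$ or $1$, according to an explicit
classification of the bottlenecks, and every exponent between $0$
and $1/2$ occurs. The same orders are obtained in semi-Markov
environments, the third one under additional regularity of the
sojourn times.
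\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

A client/server network consists of one server station and $k$
client stations, among which $N$ units circulate. The server
station has infinitely many exponential servers, and each unit
there moves to client station $j$ at rate $\lambda_j$. Service in
the client stations is autonomous in the sense of Borovkov
\cite{Bor}: station $j$ is offered departure instants at rate
$N\mu_j$, and at each of them it returns one unit to the server
station if it has one. The rates $\lambda_j$ depend on the state
of a semi-Markov environment.

For constant rates, the limit $N\to\infty$ was studied by Kogan
and Liptser \cite{KL} in the Markovian case and by Abramov
\cite{A00} for autonomous service. The environment was introduced
by Abramov \cite{A06}. The main theorem of that paper (Theorem
6.1) describes the limit of the normalized queue-lengths, for
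arbitrary initial queues and any number of bottlenecks, from one
change of the environment to the next. It concerns a fixed time
and gives no rate of convergence.

Later work on closed networks with constant parameters goes
further. Anselmi, D'Auria and Walton \cite{ADW} proved that the
fluid concentrates on the bottlenecks. Braverman, Dai, Liu and
Ying \cite{BDLY} proved transient and stationary fluid limits for
networks of single-server and infinite-server stations; their
stationary limit identifies the total content of the saturated
stations. Alwan and Ata \cite{AA} obtained a diffusion limit at
critical load. For closed networks in random environments, Casale,
Tribastone and Harrison \cite{CTH} and Zhou, Sheldon and Casale
\cite{ZSC} developed numerical approximations of long-run
performance. For general mean-field models, stationary and
time-uniform error bounds have been derived from exponential
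stability or contractivity of the limit, see Ying \cite{Y} and
Schuh and Souttar \cite{SS}. Such hypotheses can fail here when
several bottlenecks are tied. Prodhomme and Strickler \cite{PS}
showed, for extinction times of an epidemic, that a switching
environment can produce power laws in the population size. We know
of no earlier criterion or sharp rate for the time-uniform fluid
approximation of the present network.

The aim of this paper is to extend the limit theorem of \cite{A06}
to the whole time axis and to determine its accuracy. We assume
that the environment is finite and irreducible, and that its
sojourn times have unbounded support and finite variance. Let
$\Delta_N$ be the supremum, over all times and initial states, of
the mean distance between the normalized queue-lengths and the
fluid model. Call a station a \emph{permanent bottleneck} if in
every state of the environment its load $\lambda_j/\mu_j$ is
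maximal and at least $1$. Call a state \emph{critical} if no load
exceeds $1$ there. Theorem \ref{T1} states that $\Delta_N\to0$,
except precisely when there are at least two permanent bottlenecks
and no critical state. Under a variance condition on the service
processes, Theorem \ref{T2} gives the following orders.

\begin{center}
\smallskip
\begin{tabular}{lll}
\hline
permanent bottlenecks & critical states & order of $\Delta_N$\\
\hline
at most one & arbitrary & $N^{-1/2}$\\
at least two & all & $(\log N/N)^{1/2}$\\
at least two & some, but not all & $(N\log^mN)^{-1/(2+\alpha)}$\\
at least two & none & $1$\\
\hline
\end{tabular}
\smallskip
\end{center}

\noindent In the third line, the time spent in the critical set
during one visit is assumed to have a tail of order
$t^me^{-\theta t}$, and the other sojourn times to have a finite
negative moment. Then $\alpha$ is $\theta$ divided by the sum of
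the $\mu_j$ over the permanent bottlenecks. Both assumptions hold
in Markov environments, for which the classification is therefore
complete.

Section \ref{S2} motivates the problem. Section \ref{S3}
classifies the stations and the states, and Section \ref{S4} gives
the equations for the queue-lengths. Section \ref{S5} analyses
them for a fixed path of the environment. The main theorems are
proved in Section \ref{S6}. Sections \ref{S7} and \ref{S8} contain
applications and an example, and Section \ref{S9} concludes.

\section{Motivation}\label{S2}

The repair strategies discussed in \cite{A06} are compared through
costs accumulated over the operating time of the network. If the
cost rate is a $1$-Lipschitz function of the normalized
queue-lengths, then the fluid model gives the expected cost per
unit time with error at most $\Delta_N$, for every horizon. A
limit theorem on bounded intervals provides no such guarantee.

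The following heuristic explains why $\Delta_N$ need not be of
order $N^{-1/2}$. While two tied bottlenecks are busy, nothing
corrects the difference of their queues, and after time $T$ its
random part is of order $\sqrt{T/N}$. A difference of size
$\epsilon$ is corrected only when the queues fall to the level
$\epsilon$. In a critical state they decay exponentially, so this
requires a critical visit of length proportional to
$\log(1/\epsilon)$. The waiting time for such a visit is about
$\epsilon^{-\alpha}$. The balance $N\epsilon^2=\epsilon^{-\alpha}$
gives $\epsilon=N^{-1/(2+\alpha)}$.

\section{Semi-Markov environment and classification of bottleneck
stations}\label{S3}

\subsection{The environment}
The environment $\Env(t)$ moves along a Markov chain with state
space $\mathcal S$. Given the chain, the sojourn times are
independent, and a sojourn in $e$ is distributed as a positive
random variable $\zeta_e$. A sojourn begins at time $0$. The
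environment is Markov if all $\zeta_e$ are exponential. Our
standing assumption is the following.

\smallskip
(E) The chain is finite and irreducible, $\E\zeta_e^2<\infty$, and
$\PP\{\zeta_e>t\}>0$ for all $e$ and $t$.
\smallskip

The rates satisfy $\lambda_j(e)\ge0$ and
$0<\sum_j\lambda_j(e)\le\Lambda$. Inside equations, $\lambda_j$
stands for $\lambda_j(\Env(t))$, and similarly for other functions
of the state. Put $\mu=\sum_j\mu_j$ and $\mu_*=\min_j\mu_j$. A set
used as a subscript denotes a sum, as in
$\mu_B=\sum_{j\in B}\mu_j$. The letters $c,C$ denote positive
constants that depend only on the model and may change from line
to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large
values of the argument.

\subsection{Classification}
Let
\[
\rho_j(e)=\lambda_j(e)/\mu_j,\qquad
\rho(e)=\max\{1,\rho_1(e),\dots,\rho_k(e)\}.
\]

\begin{defn}
The set of \emph{permanent bottlenecks} and the set of
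\emph{critical states} are
\[
B=\{j:\rho_j(e)=\rho(e)\text{ for all }e\},\qquad
\Cr=\{e:\rho(e)=1\}.
\]
The network is \emph{degenerate} if $|B|\ge2$ and
$\Cr=\emptyset$.
\end{defn}

The index $l$ will always denote a client station outside $B$. If
$\Cr\ne\emptyset$, let
\[
H(t)=\max_{e\in\Cr}\PP\{\Env(s)\in\Cr\text{ for all }0\le s\le t
\mid \Env(0)=e\},
\]
with $H(t)=1$ for $t<0$. By (E), $H$ is positive. When
$\emptyset\ne\Cr\ne\mathcal S$, the exact rate will be found under
one more condition.

\smallskip
(T) $H(t)\asymp t^me^{-\theta t}$ for some $\theta>0$ and
$m\in\mathbb R$, and $\E\zeta_e^{-b}<\infty$ for some $b>0$ and
all $e\notin\Cr$.
\smallskip

Every Markov environment satisfies (T). Indeed, $H(t)$ is then the
maximal row sum of $e^{t\Gamma}$, where $\Gamma$ is the generator
restricted to $\Cr$. Thus $-\theta$ is the largest real part of an
eigenvalue of $\Gamma$, and $m+1$ is the largest size of a Jordan
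block whose eigenvalue has this real part.

\section{Queue-length processes in the client stations}\label{S4}

Let $S_j$ count the partial sums of a strictly stationary ergodic
sequence $\xi_{j,1},\xi_{j,2},\dots$ of positive variables with
mean $1/\mu_j$. The departure instants offered to station $j$ are
the jumps of $S_j(Nt)$. The vector $(S_1,\dots,S_k)$ is
independent of the environment. Given both, let $\pi_{j,i}$,
$i\le N$, be independent Poisson processes of rate
$\lambda_j(\Env(t))$. With $Q_0=N-\sum_{j\ge1}Q_j$, the
queue-lengths are defined by
\begin{align*}
A_j(t)&=\sum_{i=1}^N\int_0^t\I\{Q_0(s-)\ge i\}\,\dd\pi_{j,i}(s),\\
Q_j(t)&=Q_j(0)+A_j(t)-\int_0^t\I\{Q_j(s-)>0\}\,\dd S_j(Ns).
\end{align*}
The rates of convergence require the following variance condition.

\smallskip
(V) $\E\sup_{u\le t}|S_j(s+u)-S_j(s)-\mu_ju|^2\le C(1+t)$ for all
$j$ and $s,t\ge0$.
\smallskip

It holds, for example, for renewal processes with finite variance,
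including Poisson and deterministic ones.

The vector $x=(Q_0,\dots,Q_k)/N$ lies in the simplex $\Sigma$ of
probability vectors, which we equip with the $\ell^1$ norm
$\|\cdot\|$. Include the entire paths of $\Env$ and $S_j$ in the
initial $\sigma$-field $\mathcal F_0$. Then
$M_j=A_j/N-\int_0^\cdot\lambda_jx_0\,\dd s$ are orthogonal
martingales with
$\langle M_j\rangle=N^{-1}\int_0^\cdot\lambda_jx_0\,\dd s$. As in
\cite{KL,A06},
\begin{equation}\label{eqx}
x_j(t)=x_j(0)+\int_0^t(\lambda_jx_0-\mu_j)\,\dd s+\eta_j(t)
+\ell_j^x(t),\qquad j\ge1,
\end{equation}
where
\begin{equation}\label{noise}
\eta_j(t)=M_j(t)-\big(S_j(Nt)/N-\mu_jt\big).
\end{equation}
The regulator $\ell_j^x$ is the number of unused departure
instants divided by $N$. It increases only when $x_j=0$.

The \emph{fluid model} $q$, with regulators $\ell^q_j$, is the
solution of \eqref{eqx} with $\eta=0$, $q_j\ge0$ and
$q_0=1-\sum_{j\ge1}q_j$. The Skorokhod map is Lipschitz, so the
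solution exists and is unique by Picard iteration. It is Lipschitz
in $t$, and $\dot q_j=(\lambda_jq_0-\mu_j)\I\{q_j>0\}$ almost
everywhere (a.e.). In particular, it stays in $\Sigma$. Denote its
flow by $\Phi_{s,t}$. Unless stated otherwise,
$q(t)=\Phi_{0,t}x(0)$. We study
\begin{equation}\label{Delta}
\Delta_N=\max_{\Env(0),\,Q(0)}\ \sup_{t\ge0}\ \E\|x(t)-q(t)\|.
\end{equation}

We work with this equation and not with the closed formulas of
\cite[Scheme 5.5]{A06}, because those do not allow a station with
$\rho_j\ge1$ to empty. For constant rates $\lambda=(3,2)$,
$\mu_1=\mu_2=1$ and empty initial queues, they give
$q_2(t)=t-\frac65\int_0^t(1-e^{-5s})\,\dd s$, which is negative
for large $t$.

It is convenient to remove the jumps. Replace each jump of
$(x,\ell^x)$ by a linear ramp that starts at the jump time and
ends before the next one, the ramps having total length at most
$1$. Define $\eta$ again by \eqref{eqx}. The new path lies in
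$\Sigma$, and $\ell_j^x$ still increases only when $x_j=0$, since
almost surely no arrival coincides with a departure instant. The
functions $x,\ell^x,\eta$ become locally Lipschitz and change by
at most $C/N$, uniformly in time. This is negligible in all our
results, and we use the modified paths in the pathwise arguments.

For an interval $I=[a,a']$ put
\[
\omega(I)=\max_j\sup_{s,t\in I}|\eta_j(t)-\eta_j(s)|,\qquad
\Omega(I)=\sum_{n=0}^{\lfloor|I|\rfloor}\omega([a+n,a+n+1]).
\]

\begin{lem}\label{Lnoise}
The following hold uniformly in the initial state.

\textup{(a)} For every $\epsilon>0$,
$\sup_s\PP\{\omega([s,s+1])>\epsilon\}\to0$ as $N\to\infty$. The
same is true for each of the two terms in \eqref{noise}.

\textup{(b)} Under \textup{(V)}, if $I$ is determined by the path
of $\Env$, then
\[
\E[\omega(I)^2\mid\Env]\le C(1+|I|)/N,\qquad
\E[\Omega(I)^2\mid\Env]\le C(1+|I|)^2/N.
\]

\textup{(c)} Assume \textup{(V)}, and fix $a\in\mathbb R^k$ and
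$t_0,c_0>0$. If $T\ge t_0$ and
$\E\int_0^T\sum_ja_j^2\lambda_jx_0\,\dd s\ge c_0T$, then
\[
\E|a\cdot\eta(T)|\ge c\sqrt{T/N}-C/N,
\]
with constants depending also on $a,t_0,c_0$.
\end{lem}

\begin{proof}
Doob's inequality handles $M_j$ in (a) and (b), and (b) then
follows from (V). For the service term in (a), consider the
equivalent probability measure
$\dd\widetilde\PP=\mu_j\xi_{j,1}\dd\PP$ and an independent
variable $U$, uniform on $[0,1]$. By the Palm inversion formula
\cite[Chapter 1]{BB}, $S_j(t+U\xi_{j,1})$ has stationary
increments under $\widetilde\PP$. By the ergodic theorem, the
oscillation of its centred version over any window of length $2N$
is $o(N)$ in probability, uniformly in the window. On
$\{\xi_{j,1}\le N\}$, the shift by $U\xi_{j,1}$ places
$[Ns,Ns+N]$ inside such a window for every $s\ge1$. For $s\le1$
the ergodic theorem applies directly. Since
$\PP\ll\widetilde\PP$, uniform convergence passes to $\PP$.

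For (c), let $Y=a\cdot M(T)$. Then $\E Y^2\ge c_0T/N$. The
quadratic variation of $a\cdot M$ at $T$ is at most $CN^{-2}$
times a Poisson variable of mean $N\Lambda T$. Hence
$\E Y^4\le C(T/N)^2$ by the Burkholder--Davis--Gundy inequality.
H\"older's inequality gives
$\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\sqrt{T/N}$. For the
unmodified noise,
$Y=a\cdot\eta(T)-\E[a\cdot\eta(T)\mid\mathcal F_0]$, so
$\E|Y|\le2\E|a\cdot\eta(T)|$.
\end{proof}

\section{Bottleneck analysis for a fixed path of the
environment}\label{S5}

All statements of this section are deterministic. We often use the
fact that the derivative of a Lipschitz function vanishes a.e.\ on
each level set.

\subsection{Contraction}
Part (a) of the next lemma is an instance of the principle of
Crandall and Tartar \cite{CT} that order-preserving maps which
conserve mass do not expand $\ell^1$ distances. The $\ell^1$
distance is also the Lyapunov function of \cite{BDLY}. Part (b)
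gives a strict contraction, and permits some rates to vanish.

\begin{lem}\label{Lcontr}
Let $\delta=(\delta_0,\dots,\delta_n)$ be Lipschitz on $[0,T]$,
with $\sum_j\delta_j=0$ and
\begin{equation}\label{diss}
\delta_j(\dot\delta_j-\lambda_j\delta_0)\le0\quad\text{a.e.},
\qquad j\ge1,
\end{equation}
where $\lambda_j(t)\ge0$ and $\sum_j\lambda_j(t)\le\Lambda$.

\textup{(a)} The function $\|\delta(t)\|$ is nonincreasing.

\textup{(b)} Let $1\le T\le T_1$. Suppose that each $\delta_j$,
$j\ge1$, has a zero in $[0,T-1]$, except possibly for one index
$i$ with $\lambda_i\ge\mu_*$ throughout. Then
$\|\delta(T)\|\le\kappa\|\delta(0)\|$, where $\kappa\in(0,1)$
depends only on $T_1,\Lambda,\mu_*$.
\end{lem}

\begin{proof}
Put $D=\sum_{j\ge0}\delta_j^+=\sum_{j\ge0}\delta_j^-$. For
$j\ge1$, a.e.,
\begin{equation}\label{pm}
(\delta_j^+)'\le\lambda_j\delta_0\I\{\delta_j>0\},\qquad
(\delta_j^-)'\le-\lambda_j\delta_0\I\{\delta_j<0\}.
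\end{equation}
Hence, a.e.\ on $\{\delta_0\le0\}$,
\begin{equation}\label{Ddot}
\dot D\le-\delta_0^-\sum_{j\ge1}\lambda_j\I\{\delta_j>0\}\le0.
\end{equation}
The case $\delta_0\ge0$ is symmetric, and (a) follows.

For (b), put $R=D(0)-D(T)$. It suffices to prove $D(T)\le CR$. By
symmetry assume $\delta_0(T)\le0$. From \eqref{pm} we have
$(\delta_0^+)'\ge\dot D-\Lambda\delta_0^+$. Integration from $t$
to $T$ gives $\delta_0^+(t)\le e^{\Lambda T}R$. If every
$\delta_j$, $j\ge1$, is nonpositive at some time, then \eqref{pm}
yields
\[
D(T)\le\Lambda\int_0^T\delta_0^+\,\dd t\le\Lambda Te^{\Lambda T}R.
\]
Otherwise $\delta_i>0$ throughout, and \eqref{Ddot} gives
$\int_0^T\delta_0^-\,\dd t\le R/\mu_*$. For $t\in[T-1,T]$, the
second inequality in \eqref{pm} then gives
\[
D(T)\le D(t)\le\delta_0^-(t)+\Lambda R/\mu_*.
\]
Integrating over $[T-1,T]$, we get $D(T)\le(1+\Lambda)R/\mu_*$.
\end{proof}

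The difference of two fluid solutions satisfies \eqref{diss}, so
$\Phi_{s,t}$ is nonexpansive. Consequently, for $I=[a,a']$,
\begin{equation}\label{local}
\sup_{t\in I}\|x(t)-\Phi_{a,t}x(a)\|\le C\Omega(I).
\end{equation}
On an interval of unit length this follows from the Lipschitz
property of the Skorokhod map and Gronwall's inequality. In
general, insert the points $\Phi_{a+n,t}x(a+n)$ and use
nonexpansiveness. This telescoping is standard, see \cite{SS}.
Together with Lemma \ref{Lnoise}(a), \eqref{local} recovers the
fluid limit on bounded intervals, for any environment with bounded
rates.

\subsection{Order of the queues and their emptying}

\begin{lem}\label{Lorder}
Let $i\in B$, $j\ge1$ and $f=x_j/\mu_j-x_i/\mu_i$. Then
\[
f(t)\le f(s)^++C\omega([s,t]),\qquad s\le t.
\]
For a fluid solution the same holds without the last term.
\end{lem}

\begin{proof}
Where $f>0$, we have $x_j>0$, and so
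\[
\dot f\le(\rho_j-\rho)x_0+\dot\eta_j/\mu_j-\dot\eta_i/\mu_i
\le\dot\eta_j/\mu_j-\dot\eta_i/\mu_i.
\]
Integrate from the last time in $[s,t]$ at which $f\le0$, or from
$s$ if there is none.
\end{proof}

Choose $\gamma\in(0,1)$ and, for each $l\notin B$, a state $e_l$
with $\rho_l(e_l)\le\gamma\rho(e_l)$. Put
$T_0=6/(\mu_*(1-\gamma))$.

\begin{lem}\label{Ldrain}
Let $\Env=e_l$ on an interval $I$ of length $T_0$. If a function
$y$ satisfies $\rho(e_l)\int_Iy\,\dd t\le T_0+3/\mu_*$, then
$\int_I(\lambda_ly-\mu_l)\,\dd t<-2$. In particular, for every
fluid solution, $q_l$ has a zero in $I$.
\end{lem}

\begin{proof}
The last integral is at most
$\mu_l(\gamma T_0+3\gamma/\mu_*-T_0)<-3$. The function $y=q_0$
satisfies the hypothesis. This is clear if $\rho(e_l)=1$.
Otherwise some station $i$ has $\rho_i(e_l)=\rho(e_l)$, and
$\mu_i\int_I(\rho q_0-1)\,\dd t$ is at most the increment of
$q_i$, hence at most $1$.
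\end{proof}

Fix a constant $T_1$, to be chosen in Section \ref{S6}. A
\emph{sweep} is a time interval of length at most $T_1$ which
contains, for every state, a sojourn of length at least $T_0+1$ in
that state. If two coordinates $q_l$ and $q_l'$ each have a zero
in an interval, then so does their difference. Lemmas \ref{Lcontr}
and \ref{Ldrain} therefore show that
\begin{equation}\label{sweep}
\text{if $|B|\le1$, the flow over a sweep contracts by the factor
$\kappa$.}
\end{equation}

When $|B|\ge2$, critical states take over this role. For a fluid
solution put
\[
h=\max_{j\ge1}q_j/\mu_j,\qquad w=h-\min_{i\in B}q_i/\mu_i.
\]
Then $0\le w\le h\le1/\mu_*$, and $w$ is nonincreasing by Lemma
\ref{Lorder}. Let
\[
L_n=\frac{n\log2}{\mu_B}+\frac{\log4}{\mu_*}.
\]

\begin{lem}\label{Lsqueeze}
Let $B\ne\emptyset$. While $\Env\in\Cr$, we have
$\dot h\le-\mu_*h$ a.e. If $\Env\in\Cr$ on $[s,s+L_n]$ and
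$w(s)\le2^{-n}/\mu_*$, then $h(s+L_n)\le2^{-n-1}/\mu_*$.
\end{lem}

\begin{proof}
In a critical state, a.e.\ on $\{h>0\}$,
\[
\dot h\le q_0-1\le-\max\{\mu_*h,\ \mu_B(h-w(s))\}.
\]
By the second bound, $h\le2^{1-n}/\mu_*$ after time
$n\log2/\mu_B$. By the first, the remaining time reduces $h$ at
least by the factor $4$.
\end{proof}

\subsection{Accumulation of the noise}
Estimate \eqref{local} grows linearly with the length of the
interval. Part (b) of the next proposition will replace this by
square-root growth, even when the flow does not contract.

\begin{prop}\label{Ppath}
Let $\sigma_0<\sigma_1<\cdots$ be such that each
$I_n=[\sigma_n,\sigma_{n+1}]$ contains a sweep, and let
$q(t)=\Phi_{\sigma_0,t}x(\sigma_0)$.

\textup{(a)} If $|B|\le1$, then for $t\in I_n$,
\[
\|x(t)-q(t)\|\le C\sum_{i=0}^n\kappa^i\Omega(I_{n-i}).
\]

\textup{(b)} For every $B$ and every $n\ge1$,
\[
\sup_{\sigma_0\le t\le\sigma_n}\|x(t)-q(t)\|\le C\varepsilon,
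\qquad
\varepsilon=\omega([\sigma_0,\sigma_n])+\max_{i<n}\Omega(I_i).
\]
\end{prop}

\begin{proof}
Let $|B|\le1$ and $r_i=\|x(\sigma_i)-q(\sigma_i)\|$. By
\eqref{local} and \eqref{sweep},
$r_{i+1}\le\kappa r_i+C\Omega(I_i)$, and the error in $I_i$ is at
most $r_i+C\Omega(I_i)$. This proves (a), and (b) in this case.
From now on $|B|\ge2$. Since $\|x-q\|\le2$, we may assume that
$\varepsilon$ is smaller than a suitable constant.

\smallskip
\emph{Step 1: an intermediate system.} Let $z$ start from
$x(\sigma_0)$ and solve \eqref{eqx} with one change. For $j\in B$,
the constraint $z_j\ge0$ is dropped, and the regulator is the
given function $\ell_j^q$. The coordinates $z_l$, $l\notin B$, are
reflected as before, and $z_0=1-\sum_{j\ge1}z_j$. We claim that
\begin{equation}\label{zq}
\sup_{[\sigma_0,\sigma_n]}\|z-q\|\le C\varepsilon.
\end{equation}

Let $\Psi$ be the flow of this system without noise. Then $q$ is
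one of its trajectories. For the difference $\delta$ of two
trajectories we have $\dot\delta_B=\lambda_B\delta_0$, where
$\lambda_B\ge\mu_*$. Hence Lemma \ref{Lcontr} applies to the
vector $(\delta_0,\delta_B,(\delta_l)_{l\notin B})$. Write
$|\delta|_*$ for the $\ell^1$ norm of this vector. The flow $\Psi$
does not expand $|\cdot|_*$, and the proof of \eqref{local} gives
\[
\sup_{t\in I_i}|z(t)-p(t)|_*\le C\Omega(I_i),\qquad
p(t)=\Psi_{\sigma_i,t}z(\sigma_i).
\]

Put $r_i=|z(\sigma_i)-q(\sigma_i)|_*$ and suppose $r_i\le1$. Then
$p_B\in[-1,2]$ and $p_l\in[0,2]$ on $I_i$. As
$\dot p_B\ge\mu_B(\rho p_0-1)$, the function $y=p_0$ satisfies the
hypothesis of Lemma \ref{Ldrain}. So $p_l$, like $q_l$, vanishes
in the first $T_0$ time units of the sojourn in $e_l$ within the
sweep. Lemma \ref{Lcontr}(b) yields
$r_{i+1}\le\kappa r_i+C\varepsilon$. As $r_0=0$ and $\varepsilon$
is small, induction gives $r_i\le C\varepsilon\le1$ for all
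$i\le n$. Thus $|z-q|_*\le C\varepsilon$ on $[\sigma_0,\sigma_n]$.
Finally, for $j\in B$,
\[
\frac{z_j(t)-q_j(t)}{\mu_j}=\int_{\sigma_0}^t\rho\,(z_0-q_0)\,\dd s
+\frac{\eta_j(t)-\eta_j(\sigma_0)}{\mu_j}.
\]
These quantities differ from one another by at most
$C\varepsilon$. With the bound on $z_B-q_B$, this proves
\eqref{zq}.

\smallskip
\emph{Step 2: division of the time interval.} On $I_0$ we have
$\|x-q\|\le C\varepsilon$ by \eqref{local}, and every $q_l$,
$l\notin B$, has a zero there. For $t\ge\sigma_1$, let $B_1(t)$ be
the set of $j\in B$ such that $x_j$ or $q_j$ has a zero in
$[\sigma_0,t]$. This set increases with $t$. So
$[\sigma_1,\sigma_n)$ splits into at most $k+1$ intervals $[s,s')$
on which it is a constant set $B_1$. It suffices to prove that if
$\|x-q\|\le K\varepsilon$ on $[\sigma_0,s]$, with $K\ge1$, then
$\|x-q\|\le CK\varepsilon$ on $[s,s')$.

Put $B_2=B\setminus B_1$. For each client station $j\notin B_2$
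there is a time in $[\sigma_0,s]$ at which both $x_j$ and $q_j$
are at most $K\varepsilon$. By Lemma \ref{Lorder}, on $[s,s')$,
for all such $j$ and all $i\in B$,
\begin{equation}\label{low}
\frac{x_j}{\mu_j}\le\frac{x_i}{\mu_i}+CK\varepsilon,\qquad
\frac{q_j}{\mu_j}\le\frac{q_i}{\mu_i}+CK\varepsilon.
\end{equation}

\emph{Step 3: comparison of $x$ and $z$.} Let $\delta=x-z$. The
noise cancels in this difference. Thus \eqref{pm} holds for
$l\notin B$, and
\[
\dot\delta_j=\lambda_j\delta_0+\dot\ell_j^x-\dot\ell_j^q,\qquad
j\in B.
\]
For $j\in B_2$ both regulators are constant on $[\sigma_0,s')$.
Consider
\[
F=\delta_0^++\sum_{l\notin B}\delta_l^++\delta_{B_1}.
\]
On $\{\delta_0>0\}$ we have
$F=\sum_{l\notin B}\delta_l^--\delta_{B_2}$, and so $\dot F\le0$
a.e. On $\{\delta_0\le0\}$ we have
$\dot F\le\sum_{i\in B_1}\dot\ell_i^x$ a.e. If this sum is
positive, then $x_i=0$ for some $i\in B$. In that case \eqref{low}
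and \eqref{zq} give
$\delta_j\le x_j+C\varepsilon\le CK\varepsilon$ for all client
stations $j\notin B_2$, whence $F\le CK\varepsilon$. Therefore
$\dot F\le0$ a.e.\ on $\{F>CK\varepsilon\}$. As
$F(s)\le\|\delta(s)\|\le CK\varepsilon$, we obtain
$F\le CK\varepsilon$ on $[s,s')$.

The same argument applies to $-\delta$, with $\ell^q$ in place of
$\ell^x$. Indeed, if $q_i=0$ for some $i\in B$, then
$-\delta_j\le q_j+C\varepsilon\le CK\varepsilon$ for all client
stations $j\notin B_2$. Hence
\[
\delta_0^-+\sum_{l\notin B}\delta_l^--\delta_{B_1}\le CK\varepsilon.
\]
The two bounds show that $\delta_0$, $\delta_{B_1}$ and all
$\delta_l$, $l\notin B$, are at most $CK\varepsilon$ in modulus.
So is $\delta_{B_2}$, because $\sum_j\delta_j=0$. For $j\in B_2$,
the ratios $\delta_j/\mu_j=\int_{\sigma_0}^t\rho\delta_0\,\dd s$
coincide. For $j\in B_1$, they differ by at most $CK\varepsilon$,
by \eqref{low} and \eqref{zq}. Thus $\|\delta\|\le CK\varepsilon$,
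and \eqref{zq} completes the proof.
\end{proof}

\section{The main theorems on queue-length processes in
semi-Markov environment}\label{S6}

\begin{thm}\label{T1}
Assume \textup{(E)}. If the network is not degenerate, then
$\Delta_N\to0$. If it is degenerate, then
$\liminf_{N\to\infty}\Delta_N>0$.
\end{thm}

\begin{thm}\label{T2}
Assume \textup{(E)} and \textup{(V)}. For every initial state and
every $T\ge1$,
\begin{equation}\label{horizon}
\E\sup_{t\le T}\|x(t)-q(t)\|^2\le CT/N.
\end{equation}
Moreover, as $N\to\infty$, the following hold.

\textup{(i)} If $|B|\le1$, then $\Delta_N\asymp N^{-1/2}$.

\textup{(ii)} If $|B|\ge2$ and $\Cr=\mathcal S$, then
$\Delta_N\asymp(\log N/N)^{1/2}$.

\textup{(iii)} If $|B|\ge2$, $\emptyset\ne\Cr\ne\mathcal S$ and
\textup{(T)} holds, then
\[
\Delta_N\asymp(N\log^mN)^{-1/(2+\alpha)},\qquad
\alpha=\theta/\mu_B.
\]

\textup{(iv)} If the network is degenerate, then
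$\Delta_N\asymp1$, and \eqref{horizon} is sharp: there is an
initial state for which $\E\|x(T)-q(T)\|\ge c\sqrt{T/N}$ whenever
$C\le T\le cN$.

Whenever $|B|\ge2$ and $\Cr\ne\emptyset$, with or without
\textup{(T)}, for every integer $J\ge1$,
\begin{equation}\label{general}
\Delta_N\le C2^{-J}+C\bigg(\frac1N\sum_{n=0}^{J-1}\frac1{H(L_n)}
\bigg)^{1/2}.
\end{equation}
\end{thm}

\subsection{Cycles and epochs}\label{cycles}
Choose a state $e_*$, outside $\Cr$ if $\Cr\neq\mathcal S$. Choose
a closed path of the embedded chain, of positive probability,
which starts at $e_*$ and visits all states. Choose $T'$ with
$\PP\{T_0+1\le\zeta_e\le T'\}>0$ for all $e$, and let $T_1$ be
$T'$ times the number of steps of the path. Let $\sigma_0$ be the
first time at which $\Env=e_*$. Let $\sigma_{n+1}$ be the first
time at which the environment completes a passage along this path,
begun not earlier than $\sigma_n$, with all sojourn times in
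$[T_0+1,T']$.

The pieces of the environment on $[\sigma_n,\sigma_{n+1})$ are
called \emph{cycles}. They are i.i.d.\ and independent of
$\sigma_0$. Each contains a sweep, and their lengths satisfy
$\tau_n\ge1$. The number of steps in a cycle, and before
$\sigma_0$, has a geometric tail. Hence (E) gives
$\E\tau_0^2<\infty$ and $\E\sigma_0^2<\infty$.

Suppose the network is not degenerate, and fix $J\ge1$. We group
consecutive cycles into i.i.d.\ \emph{epochs} such that
\begin{equation}\label{diam}
\text{the flow over an epoch maps $\Sigma$ to a set of diameter at
most $C2^{-J}$.}
\end{equation}
Let $\nu$ be the number of cycles in an epoch. If $|B|\le1$, take
$\nu=\lceil J\log2/\log(1/\kappa)\rceil$ and use \eqref{sweep}. If
$|B|\ge2$ and $\Cr=\mathcal S$, take $\nu=\lceil J/\mu_*\rceil$
and use the first assertion of Lemma \ref{Lsqueeze}.

In the remaining case, wait for a cycle containing a visit to
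$\Cr$ of length at least $L_0$, then for a later cycle with a
visit of length at least $L_1$, and so on up to $L_{J-1}$. Since
$w\le h$ and $w$ is nonincreasing, Lemma \ref{Lsqueeze} gives
$h\le2^{-J}/\mu_*$ at some moment of the last visit, for all fluid
solutions at once. This proves \eqref{diam}. A cycle visits every
state and cannot end inside $\Cr$. Applying the Markov property at
the first entrance to the state that attains $H(L)$, we see that a
cycle contains a visit of length at least $L$ with probability at
least $H(L)$. So $\nu$ is a sum of independent geometric
variables. In both cases with $|B|\ge2$,
\begin{equation}\label{nu}
\E\nu\le C\sum_{n<J}1/H(L_n),\qquad \E\nu^2\le2(\E\nu)^2.
\end{equation}
Let $\Theta$ be the length of an epoch. Wald's identities give
$\E\Theta=\E\nu\,\E\tau_0$ and
$\E(\Theta-\nu\E\tau_0)^2=\E\nu\operatorname{Var}\tau_0$. Hence
$\E\Theta^2\le C(\E\Theta)^2$, with $C$ independent of $J$.

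\begin{lem}\label{Lren}
Let $(\Theta_n,Z_n)$, $n\ge0$, be i.i.d., with $\Theta_n>0$ and
$Z_n\ge0$. For $t\ge0$, let $n(t)$ be the first $n$ with
$\Theta_0+\dots+\Theta_n>t$. Then, for every $i\ge0$,
\[
\E[Z_{n(t)-i};\ n(t)\ge i]\le
2\,\frac{\E\Theta_0^2}{(\E\Theta_0)^2}\,(\E Z_0^2)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $U(y)$ be the mean number of renewals in $[0,y]$, counting the
origin. It bounds the mean number in any interval of length $y$.
Given the pairs with indices $n,\dots,n+i$, the event $n(t)=n+i$
means that $\Theta_0+\dots+\Theta_{n-1}$ lies in a specified
interval of length $\Theta_{n+i}$. Summing over $n$, we bound the
left side by $\E[Z_0U(\Theta_i)]$. Now apply Lorden's inequality
\cite{L},
$U(y)\le y/\E\Theta_0+\E\Theta_0^2/(\E\Theta_0)^2$, and the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{The balanced solution}\label{balanced}
Let $|B|\ge2$. If $\Cr=\mathcal S$, put $u_*=1/(2\mu)$. Otherwise
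put
\[
\rho_-=\min_{e\notin\Cr}\rho(e)>1,\qquad
u_*=\frac{1-1/\rho_-}{2\mu},\qquad c_*=\frac{\rho_--1}2.
\]
Let $\bar q$ be the fluid solution with $\bar q_j(0)=\mu_ju_*$ for
$j\in B$ and $\bar q_l(0)=0$ for $l\notin B$. By Lemma
\ref{Lorder}, there is a function $u$ with $\bar q_j=\mu_ju$ for
$j\in B$ and $\bar q_l\le\mu_lu$ for $l\notin B$. Thus
$\bar q_0\ge1-\mu u$. It follows that $u$ stays positive, and that
a.e.
\begin{equation}\label{udot}
\dot u=\rho\bar q_0-1\ge-\mu u,\qquad
\dot u\ge c_*\quad\text{if }\Env\notin\Cr\text{ and }u\le u_*.
\end{equation}
In particular, $u\ge u_*$ at all times in a degenerate network.

\subsection{Proof of Theorem \ref{T1}}
Let the network be nondegenerate, and fix $J$. Apply Lemma
\ref{Lren} to the epochs, with $Z=\Theta$, conditionally on
$\sigma_0$. The epoch containing $t$ and the preceding one have
mean lengths bounded uniformly in $t$. By Markov's inequality, for
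$t\ge T$ the interval $[t-T,t]$ contains a whole epoch with
probability at least $1-C_J/T$. Therefore
\begin{equation}\label{forget}
\sup_{t\ge T}\E\operatorname{diam}\Phi_{t-T,t}(\Sigma)\le
C2^{-J}+2C_J/T.
\end{equation}
By \eqref{local}, for $t\ge T$,
\[
\|x(t)-q(t)\|\le\min\{2,C\Omega([t-T,t])\}
+\operatorname{diam}\Phi_{t-T,t}(\Sigma).
\]
For $t\le T$ the error is at most $\min\{2,C\Omega([0,T])\}$. Use
Lemma \ref{Lnoise}(a), and let $N$, then $T$, and then $J$ tend to
infinity. This gives $\Delta_N\to0$.

Now let the network be degenerate. Take distinct $i,j\in B$ and
$d=\mu_*u_*$. Moving the mass $d$ from station $j$ to station $i$
in $\bar q(t)$ gives a second fluid solution, at distance $2d$
from $\bar q$ at all times. Start two networks within $C/N$ of
these solutions, and drive them by the same $\Env$, $S_j$ and
$\pi_{j,i}$.

Divide the time axis into windows of length $2/\mu_*$. For large
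$N$, by Lemma \ref{Lnoise}(a), any given window offers at least
$N$ departure instants to every station with probability at least
$1/2$. So with probability at least $1/2$, infinitely many windows
do. Given $\mathcal F_0$, the events that no $\pi_{j,i}$ jumps in
a window are independent, with probabilities at least
$e^{-2N\Lambda/\mu_*}$. After a window of both kinds, all units of
both networks are in the server station, and the networks coincide
from then on. They therefore coalesce with probability at least
$1/2$, while their fluid models stay at distance at least
$2d-C/N$. Hence $2\Delta_N\ge d-C/N$. \qed

\subsection{Proof of the upper bounds in Theorem \ref{T2}}
By \eqref{local} and nonexpansiveness, the error before $\sigma_0$
and the effect of restarting the fluid model from $x(\sigma_0)$
are both at most $C\Omega([0,\sigma_0])$. This has $L^2$ norm at
most $CN^{-1/2}$. We may therefore count time from $\sigma_0$.

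Proposition \ref{Ppath}(b) and Lemma \ref{Lnoise}(b) give, for
indices $a<a'$ determined by the environment,
\begin{equation}\label{L2}
\E\Big[\sup_{\sigma_a\le t\le\sigma_{a'}}
\|x(t)-\Phi_{\sigma_a,t}x(\sigma_a)\|^2\Bigm|\Env\Big]
\le\frac CN\sum_{a\le n<a'}\tau_n^2.
\end{equation}
Since $\tau_n\ge1$, the choice $a=0$, $a'=\lceil T\rceil$ proves
\eqref{horizon}.

If $|B|\le1$, then Proposition \ref{Ppath}(a), Lemma
\ref{Lnoise}(b) and Lemma \ref{Lren} with $Z_n=\Theta_n=\tau_n$
give
\[
\E\|x(t)-q(t)\|\le CN^{-1/2}\sum_{i\ge0}\kappa^i\,
\E[\tau_{n(t)-i};\ n(t)\ge i]\le CN^{-1/2}.
\]

Let $|B|\ge2$ and $\Cr\ne\emptyset$. Let $Z_n^2$ be the sum of the
squared lengths of the cycles in epoch $n$, so that
$\E Z_n^2=\E\nu\,\E\tau_0^2$. If $t$ lies in epoch $n\ge1$,
restart the fluid model from the state of the network at the
beginning of epoch $n-1$. By \eqref{diam}, this changes it at time
$t$ by at most $C2^{-J}$. By \eqref{L2},
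\[
\E[\|x(t)-q(t)\|\mid\Env]\le C2^{-J}+CN^{-1/2}(Z_{n-1}+Z_n).
\]
The same holds for $n=0$ with $Z_{-1}=0$. Lemma \ref{Lren} and
\eqref{nu} now yield \eqref{general}.

In case (ii), $H=1$, and we take $J=\lceil\log_2N\rceil$. In case
(iii), put
\[
\epsilon_N=(N\log^mN)^{-1/(2+\alpha)}
\]
and choose $J$ with $2^{-J}\asymp\epsilon_N$. By (T), the sum in
\eqref{general} is of order
$2^{\alpha J}J^{-m}\asymp N\epsilon_N^2$. So
$\Delta_N\le C\epsilon_N$.

\subsection{Proof of the lower bounds in Theorem \ref{T2}}
For (i), choose $j$ and the initial state of the environment with
$\lambda_j(\Env(0))>0$. Put $\lfloor N/2\rfloor$ units in station
$j$ and the others in the server station, and let
$t_0=1/(8\mu_j)$. For $N\ge2$, $q_j$ is positive on $[0,t_0]$.
Before smoothing,
$\ell_j^x(t_0)\le(S_j(Nt_0)/N-1/3)^+$, which has mean at most
$C/N$ by (V). Subtracting the equations for $x_j$ and $q_j$, we
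get
\[
\E|\eta_j(t_0)|\le(1+\Lambda t_0)\Delta_N+C/N.
\]
Since $\E[x_0(t)\mid\mathcal F_0]\ge e^{-\Lambda t}/2$, Lemma
\ref{Lnoise}(c) applies. Hence $\Delta_N\ge cN^{-1/2}$ for large
$N$.

In the other cases we use the balanced solution, and choose
$x(0)$ within $C/N$ of $\bar q(0)$.

\begin{lem}\label{Llower}
Let $|B|\ge2$. There are constants $\beta,T_*,c>0$ such that if
$0<\epsilon\le u_*$,
\[
T_*\le T\le\beta N\epsilon^2\quad\text{and}\quad
\PP\{\min_{t\le T}u(t)<\epsilon\}\le\beta,
\]
then $\E\|x(T)-q(T)\|\ge c\sqrt{T/N}$.
\end{lem}

\begin{proof}
As $\|q-\bar q\|\le C/N$, estimate \eqref{horizon} holds with
$\bar q$ in place of $q$. Let $\mathcal A$ be the event that
$u\ge\epsilon$ and $\|x-\bar q\|<\mu_*\epsilon$ on $[0,T]$. Then
$\PP(\mathcal A^c)\le C\beta$. Take distinct $i,j\in B$, and put
$W=\eta_i(T)/\mu_i-\eta_j(T)/\mu_j$. On $\mathcal A$ neither
station empties. So $W$ is the increment of $x_i/\mu_i-x_j/\mu_j$
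over $[0,T]$, and
\[
|W|\le C\|x(T)-q(T)\|+C/N\quad\text{on }\mathcal A.
\]
For $T\ge2u_*$ we have
$\int_0^T\rho\bar q_0\,\dd t=T+u(T)-u_*\ge T/2$. Also
$\E|x_0-\bar q_0|\le C\sqrt\beta$ on $[0,T]$. Thus, for small
$\beta$, Lemma \ref{Lnoise}(c) applies with constants independent
of $\beta$. Since $\E W^2\le CT/N$, we obtain
\[
\E[|W|;\mathcal A]\ge(c-C\sqrt\beta)\sqrt{T/N}-C/N.
\]
It remains to take $\beta$ small and $T_*$ large.
\end{proof}

For (iv), take $\epsilon=u_*$. For (ii), take
$T=\log N/(4\mu)$ and $\epsilon=u_*N^{-1/4}$, and note that
$u\ge u_*e^{-\mu t}$ by \eqref{udot}.

Case (iii) needs an upper bound for the probability that $u$
becomes small. Several critical visits may combine, and stations
outside $B$ may speed up the decay of $u$. The next lemma shows
that these effects cost only a constant factor.

\begin{lem}\label{Lsmall}
In case \textup{(iii)}, let $\Env(0)\notin\Cr$. For $y,T\ge1$,
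\[
\PP\{\min_{t\le T}u(t)<u_*/y\}\le e^{-T}
+CT\,H(\mu_B^{-1}\log y).
\]
\end{lem}

\begin{proof}
Let $v$ be the maximum of $0$ and the ratios $\bar q_l/\mu_l$,
$l\notin B$. Put $g=u-v\le u$. Almost everywhere on $\{v>0\}$ we
have $\dot v\le\dot u$, so $\dot g\ge0$. On $\{v=0\}$ we have
$g=u$ and $\dot g=\rho(1-\mu_Bg)-1$ a.e. Hence $g$ can decrease
only while $g=u$. Moreover, $\dot g\ge-\mu_Bg$ in critical states,
and by \eqref{udot}, $\min\{g,u_*\}$ is nondecreasing in the other
states.

\smallskip
\emph{One stage.} Divide time into stages. Stage $n$ consists of a
maximal noncritical period of length $\xi_n$, followed by a
maximal critical period of length $R_n$. It ends at time $t_n$,
and $t_0=0$. Let $\mathcal G_n$ be the history of the environment
up to $t_n$, including the state just entered. Put
\[
G_n=\max\{1,u_*/g(t_n)\},\qquad
Y=\max\{1,u_*/(c_*\xi_{n+1})\},\qquad \chi=\mu_B/\mu.
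\]
In particular, $G_0=1$. During the noncritical period of stage
$n+1$ we have $g\ge g_0:=u_*/G_n$. At its end,
$u\ge u_0:=u_*/\min\{G_n,Y\}$, by \eqref{udot} and $u\ge g$. For a
further time $s_0=\mu^{-1}\log(u_0/g_0)$ we have $u\ge g_0$, so
$g$ cannot fall below $g_0$. At time $s$ after the start of the
critical period, therefore, $g\ge g_0e^{-\mu_B(s-s_0)^+}$. Thus,
throughout stage $n+1$,
\begin{equation}\label{stage}
u_*/g\le\max\{G_n,V_{n+1}\},\qquad V_{n+1}=Ze^{\mu_BR_{n+1}},
\end{equation}
where $Z=G_n^{1-\chi}\min\{G_n,Y\}^\chi\ge1$.

Decrease $b$ in (T) so that $b\le\chi\alpha/2$. The period
$\xi_{n+1}$ contains a whole noncritical sojourn, so
$\E[Y^b\mid\mathcal G_n]\le C$. For $p\ge\alpha/2$ we have
$Z^p\le G_n^{p-b}Y^b$, whence
\begin{equation}\label{gain}
\E[Z^p\mid\mathcal G_n]\le CG_n^{p-b}.
\end{equation}
Given the history up to the start of the critical period,
$R_{n+1}$ has tail at most $H$. Put $a=\alpha-b/2$. As
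$a\mu_B<\theta$, we obtain
\begin{equation}\label{Vmom}
\E[V_{n+1}^a\mid\mathcal G_n]\le CG_n^{a-b}.
\end{equation}

\emph{Boundedness of $\phi_n=\E G_n^a$.} Each $\phi_n$ is finite
by \eqref{stage} and \eqref{Vmom}. There is an integer $r$ such
that, from every noncritical state, some path of the embedded
chain visits all states after its first sojourn and completes
exactly $r$ stages. Let $\mathcal R_n$ be the event that after
$t_n$ the environment follows this path with all sojourn times in
$[T_0+1,T']$. Then $\PP(\mathcal R_n\mid\mathcal G_n)\ge p_0>0$.

On $\mathcal R_n$, \eqref{udot} gives $u\ge c$ from the end of the
first sojourn until $t_{n+r}$. By Lemma \ref{Ldrain}, each
$\bar q_l$ has a zero in this period. The difference
$u-\bar q_l/\mu_l$ equals $u$ at such a zero and is nondecreasing
while $\bar q_l>0$. Hence $g(t_{n+r})\ge c$ on $\mathcal R_n$.
Together with \eqref{stage}, this gives
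\[
G_{n+r}^a\le C+G_n^a\,\I\{\mathcal R_n^c\}+\sum_{i=1}^rV_{n+i}^a.
\]
By \eqref{Vmom} and Jensen's inequality,
$\phi_n^*=\max_{i\le n}\phi_i$ satisfies
\[
\phi_n^*\le C+(1-p_0)\phi_n^*+C(\phi_n^*)^{1-b/a}.
\]
Therefore $\sup_n\phi_n<\infty$.

\smallskip
\emph{The tail.} By (T), for all $s,t\ge0$,
\[
H(t-s)\le C(1+s)^{|m|}e^{\theta s}H(t)
\le Ce^{\mu_B(\alpha+b/2)s}H(t).
\]
Take $t=\mu_B^{-1}\log y$ and $s=\mu_B^{-1}\log Z$. By
\eqref{gain} with $p=\alpha+b/2$,
\[
\PP\{V_{n+1}>y\}\le CH(t)\,\E Z^{\alpha+b/2}\le CH(t)\phi_n
\le CH(t).
\]
If $V_1,\dots,V_n\le y$, then $u\ge g\ge u_*/y$ on $[0,t_n]$ by
\eqref{stage}. Finally,
$\PP\{t_n\le T\}\le e^T(\max_e\E e^{-\zeta_e})^n\le e^{-T}$ for
$n=\lceil CT\rceil$ with $C$ large. A union bound completes the
proof.
\end{proof}

To finish case (iii), note that
$N\epsilon_N^2H(\mu_B^{-1}\log(1/\epsilon_N))\asymp1$ and
$N\epsilon_N^2\to\infty$. Take $y=1/\epsilon_N$,
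$\epsilon=u_*\epsilon_N$ and $T=c_1N\epsilon_N^2$ with a small
constant $c_1$. By Lemma \ref{Lsmall}, the hypotheses of Lemma
\ref{Llower} hold for large $N$. Hence $\Delta_N\ge c\epsilon_N$,
and Theorem \ref{T2} is proved. \qed

\section{Application: unreliable stations and the stationary
regime}\label{S7}

\subsection{Unreliable client stations}
Suppose that the environment records breakdowns and repairs, and
that no units are sent to a station under repair. A station which
is under repair in some state has $\lambda_j=0$ there, so it is
not in $B$. If this is true of at least $k-1$ stations, and (E)
and (V) hold, then $\Delta_N\asymp N^{-1/2}$ by Theorem
\ref{T2}(i). This is so however heavily the working stations are
loaded.

\subsection{The stationary regime}
The next result bounds the error made when the stationary regime
of the network is replaced by that of the fluid model.

\begin{cor}
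Let the environment be a finite irreducible Markov process,
stationary on the whole real line. Let the $S_j$ be independent
Poisson processes, and let the network be nondegenerate. Then,
almost surely, $\bigcap_{t>0}\Phi_{-t,0}(\Sigma)$ is a single
point $q^*$. If $(\Env,x)$ is in a stationary regime and $f$ is
$1$-Lipschitz on $\Sigma$, then
\[
|\E f(x)-\E f(q^*)|\le\Delta_N,
\]
where the order of $\Delta_N$ is given by Theorem
\textup{\ref{T2}(i)--(iii)}.
\end{cor}

\begin{proof}
The compact sets $\Phi_{-t,0}(\Sigma)$ decrease in $t$. Their
diameters tend to zero by \eqref{forget}, which proves the first
assertion. By stationarity of the environment, $\Phi_{0,t}x(0)$
converges in law to $q^*$. Conditioning on $(\Env(0),x(0))$ gives
$\E\|x(t)-\Phi_{0,t}x(0)\|\le\Delta_N$. The law of $x(t)$ does not
depend on $t$, and we let $t\to\infty$.
\end{proof}

\section{Example}\label{S8}

All four regimes appear with the parameter values of the numerical
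example in \cite{A06}. Let $k=2$, $\mu_1=\mu_2=2$ and
$\lambda_1=\lambda_2=\lambda$, and assume (V). Let $\lambda$ run
cyclically through a set of values, with exponential sojourn times
of mean $1$. Theorem \ref{T2} gives the following.

\begin{center}
\smallskip
\begin{tabular}{llll}
\hline
values of $\lambda$ & $B$ & critical values & order of $\Delta_N$\\
\hline
$1,2,3$ & $\emptyset$ & $1,2$ & $N^{-1/2}$\\
$2$ & $\{1,2\}$ & $2$ & $(\log N/N)^{1/2}$\\
$2,3$ & $\{1,2\}$ & $2$ & $N^{-4/9}$\\
$3$ & $\{1,2\}$ & none & $1$\\
\hline
\end{tabular}
\smallskip
\end{center}

In the third line $\mu_B=4$, $\theta=1$ and $m=0$. If the value
$2$ is left at rate $\theta$ instead, then
$\Delta_N\asymp N^{-4/(8+\theta)}$. So every exponent in $(0,1/2)$
occurs already with two client stations and two states of the
environment.

\section{Concluding remarks}\label{S9}

Under (E), the permanent bottlenecks and the critical states
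decide whether the fluid approximation is valid uniformly in time.
Under (V) they also determine the order of its error, completely
so in Markov environments.

The time-uniform results do not cover infinite or reducible
environments, or bounded sojourn times, which the finite-time
setting of \cite{A06} allows. When $|B|\ge2$,
$\emptyset\ne\Cr\ne\mathcal S$ and (T) fails, we have the upper
bound \eqref{general} but no matching lower bound. Our lower
bounds concern the supremum in \eqref{Delta}, and we do not claim
that they are attained in the stationary regime.

\end{document}
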